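# Soft Recovery With Rough Dictionaries: Sharp Resolution Laws for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic norm minimization over the translates of a filter $\phi$ on the $d$-dimensional torus, for a signal with $s$ real peaks and $m$ Gaussian measurements. If $\phi$ is Hölder continuous in $L^2$ but does not have two derivatives in $L^2$, exact recovery has probability zero for every $m$. We determine what is recovered instead when the Fourier coefficients of $\phi$ are nonzero, with moduli asymptotic to a multiple of $|k|^{-H-d/2}$. Fix the signal, with arbitrary signs and no separation condition, and let $m\to\infty$. For $0<H<2$, the distance from each peak to the support of the solution is almost surely $\exp(-(1+o(1))m/(\kappa s))$, where $\kappa$ depends only on $H$ and $d$. For $H=2$ it is doubly exponentially small, again with a sharp constant. For $H>2$ recovery is eventually exact. We deduce sharp thresholds for $\ell_1$-minimization on fine grids. We also prove a non-asymptotic exponential error bound for well separated, compactly supported pulses of any $L^2$-Hölder shape.

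## 1 Introduction

In compressed sensing, a structured signal is reconstructed from few linear measurements by minimizing a norm adapted to its structure. For a sparse combination $v_0=\sum_{i=1}^s c_i\varphi_{x_i}$ of the elements of a dictionary $(\varphi_x)$, the natural choice is the *atomic norm* [5]. When $x$ is a continuous parameter, this leads to a program over measures:
$$
\min\|\mu\|_{TV}\quad\text{subject to}\quad A\mu=A\mu_0,\qquad \mu_0=\sum_{i=1}^s c_i\delta_{x_i}. \tag{$\mathcal P$}
$$
Here $A\mu\in\mathbb R^m$ collects the measurements of $\int\varphi_x\,d\mu(x)$.

Most guarantees for $(\mathcal P)$ assert that $\mu_0$ is the solution. Flinth [9, 10] proposed a weaker goal, *soft recovery*: a peak $x_i$ should lie close to the support of the solution. His condition only requires a dual certificate to approximate the values that an exact certificate must interpolate. He suggested that it could therefore reach problems which exact certificates cannot. This raises the following question.

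> For which dictionaries is soft recovery all that one can have, and how close do the recovered peaks then come to the true ones?

We answer it for Gaussian measurements and translates $\varphi_x=\phi(\cdot-x)$ of a filter with a power-law spectrum. The decisive property is the roughness of $\phi$. Rough filters are common: pulses with a sudden onset, kinks and Green's functions are examples. Translates of an image with sharp edges likewise form a non-differentiable family [21].

### 1.1 Main Results

Theorem 2.4 shows that a fixed $\mu_0\ne0$ almost surely fails to solve $(\mathcal P)$, for every $m$, as soon as an $L^2$-Hölder filter lacks two derivatives in $L^2$.

The main result is Theorem 3.4. Suppose that $\widehat\phi$ has no zeros and $|\widehat\phi(k)|\sim c|k|^{-H-d/2}$, and fix $\mu_0$. The table gives the almost sure distance from each peak to the support of the solution as $m\to\infty$. It also gives the number of measurements needed for exact recovery on a grid of width $1/n$ containing the peaks, as $n\to\infty$ (Theorem 4.1).

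| Order | Distance to the support | Threshold on the grid |
|---|---|---|
| $0<H<2$ | $\exp\big(-(1+o(1))\frac{m}{\kappa s}\big)$ | $(1+o(1))\,\kappa s\log n$ |
| $H=2$ | $\exp\big(-\exp\big((1+o(1))\frac{m}{\lambda s}\big)\big)$ | $(1+o(1))\,\lambda s\log\log n$ |
| $H>2$ | $0$ for large $m$ | bounded |

The constants $\kappa=\kappa(H,d)$ and $\lambda=\lambda(d)$ do not depend on the positions, signs or amplitudes. We prove that $0<\kappa\le 2d$, $\kappa(\frac12,1)=1$ and $\lambda(1)=\frac12$. For the other parameters, they are given as limits rather than in closed form. For $H<2$ we also find the exact power law by which the spurious mass of the solution decays away from the peaks.

Theorem 4.3 is non-asymptotic and needs no power law. For well separated pulses of width $\ell$ and of any fixed compactly supported $L^2$-Hölder shape, $Cs\log(1/(\ell\epsilon))$ measurements give accuracy $\epsilon$.

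### 1.2 Related work

Exact recovery results for continuous dictionaries [4, 7, 17, 18] rely on smooth kernels and on certificates which interpolate values and derivatives. General estimates that need no smoothness, such as the low $M^*$ estimate [20], give an error of order $m^{-1/2}$. The soft recovery conditions in [9, 10] are sufficient conditions, without matching lower bounds on the resolution.

The closest earlier results concern step functions on a grid, which correspond to $H=\frac12$, $d=1$. Cai and Xu [3] treat the worst case. Genzel, März and Seidel [11] show that about $s\log^2n$ measurements suffice for separated jumps. Guntuboyina, Lieu, Chatterjee and Sen [13] obtain squared Gaussian widths of order at most $s\log(en/s)$ under a separation condition, also for splines of higher order.

For one step, the problem is related to the convex hull of a high-dimensional random walk [8, 14, 19]. Our two explicit constants come from the known statistical dimension of a Weyl chamber [1]; see also [14]. We are not aware of sharp rates for other orders or higher dimensions, or of an earlier determination of the distance to the support in $(\mathcal P)$.

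We use Gordon's inequalities [12] in the manner of [5], and localize mass with test functions as in [2, 10]. The idea of bounding a small probability through the location of a maximum goes back to Molchan [16]. The main new step is to show that the squared width of the descent cone is asymptotically additive over peaks and over scales.

### 1.3 Organization of the Paper

Section 2 introduces the setting and rules out exact recovery. Section 3 contains the main result, and Section 4 its applications and the theorem on pulses. The width computations are in Section 5.

## 2 Rough Dictionaries and Gaussian Measurements

### 2.1 The Dictionaries

All filters and measures are real, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\phi\in L^2(\mathbb T^d)$ and $\varphi_x=\phi(\cdot-x)$. We always assume that
$$
\|\varphi_x-\varphi_0\|_2\le K|x|^{\alpha_0}\quad\text{for some }K,\alpha_0>0. \tag{2.1}
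$$
As in [10], errors are measured by $\|h\|_{\mathcal E}=\|\phi*h\|_2$.

**Definition 2.1.** The filter has *order* $H>0$ if $\widehat\phi(k)\neq0$ for all $k\in\mathbb Z^d$, and $|\widehat\phi(k)|\,|k|^{H+d/2}$ has a positive finite limit as $|k|\to\infty$.

Such filters satisfy (2.1).

**Example 2.2.** Functions on $\mathbb R^d$ are periodized.

1. The one-sided exponential $e^{-x}1_{x>0}$ has order $\frac12$. So does the sawtooth $\phi(x)=x$ on $[0,1)$, for which $\phi*\mu_0$ is a step function if $\sum c_i=0$.
2. The Green's function of $1-\Delta$ has order $1$ for $d=2$, and order $\frac12$ for $d=3$.
3. The filter $e^{-|x|}$ has order $1+d/2$. In dimensions $1$, $2$ and $3$, it realizes the three rows of the table.

Let $\Xi_1,\Xi_2,\dots$ be independent Gaussian white noises on $\mathbb T^d$. By (2.1), the fields $X_j(x)=\Xi_j(\varphi_x)$ have continuous versions. We write $X$ for a generic copy, put $X(h)=\int X\,dh$, and define
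$$
A\mu=(X_1(\mu),\dots,X_m(\mu)).
$$
The variance of $X(h)$ is $\|h\|_{\mathcal E}^2$. The map $A$ is weak-$*$ continuous, so $(\mathcal P)$ has solutions. Almost sure statements refer to this one sequence of fields.

Throughout, the $x_i$ are distinct, $c_i\ne0$ and $\|\mu_0\|_{TV}=1$. We set $I_0=\{x_1,\dots,x_s\}$ and $\sigma_i=\operatorname{sign}c_i$.

### 2.2 Certificates and Widths

For $p\in\mathbb R^m$, let $\eta_p=\sum_jp_jX_j$.

**Lemma 2.3.** *If $A\mu_0\neq0$, there is a unit vector $p$ such that $|\eta_p|=\|\eta_p\|_\infty$ on the support of every solution of $(\mathcal P)$. The same holds if the program and the supremum are restricted to a closed set containing $I_0$.*

*Proof.* The map $y\mapsto\min\{\|\mu\|_{TV}:A\mu=y\}$ is a norm on the range of $A$. By Hahn–Banach, there is $p\ne0$ with $\|\eta_p\|_\infty\le1$ and $\int\eta_p\,d\mu_*=\|\mu_*\|_{TV}$ for every solution $\mu_*$. Hence $|\eta_p|=1$ on $\operatorname{supp}\mu_*$. Now normalize $p$. $\square$

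**Theorem 2.4.** *Suppose that $\sum_k|k|^4|\widehat\phi(k)|^2=\infty$. Then, almost surely, there is no $m$ for which $\mu_0$ solves $(\mathcal P)$.*

*Proof.* Choose a coordinate vector $u$ with $\sum_k\langle k,u\rangle^4|\widehat\phi(k)|^2=\infty$, and put
$$g_t=\delta_{x_1+tu}+\delta_{x_1-tu}-2\delta_{x_1}.$$
Each Fourier coefficient of $g_t$ is $O(t^2)$, whereas $\|g_t\|_{\mathcal E}/t^2\to\infty$ as $t\to0$ by Fatou's lemma. The unit vectors $\phi*g_t/\|g_t\|_{\mathcal E}$ therefore tend weakly to zero. Along a suitable sequence $t_n$, they are within $2^{-n}$ of an orthonormal sequence.

The measurements of an orthonormal sequence are independent standard Gaussian vectors. So the vectors $Ag_{t_n}/\|g_{t_n}\|_{\mathcal E}$ are almost surely dense in $\mathbb R^m$. If $\mu_0$ were a solution, then $A\mu_0\ne0$, and Lemma 2.3 would give $p\neq0$ for which $\eta_p$ is maximal at $x_1$. Then $\langle p,Ag_t\rangle\le0$ for all $t$, contradicting density. $\square$

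For quantitative results, we use the descent cone and its truncations:
$$
\mathcal D=\Big\{h:\sum_i\sigma_ih(\{x_i\})+|h|(I_0^c)\le0\Big\},\qquad
T_R=\{h\in\mathcal D:\|h\|_{\mathcal E}\le1,\ \|h\|_{TV}\le R\}.
$$
If $\|\mu\|_{TV}\le1$, then $h=\mu-\mu_0$ lies in $\mathcal D$, and
$$
\|h\|_{\mathcal E}\ge2/R\quad\Longrightarrow\quad h/\|h\|_{\mathcal E}\in T_R. \tag{2.2}
$$

The *width* of a $TV$-bounded set $U$ is $w(U)=\mathbb E\sup_{h\in U}X(h)$. By weak-$*$ continuity, such suprema can be taken over countable sets. We use Gaussian concentration, Borell's isoperimetric inequality and the Sudakov–Fernique inequality in their standard forms [15]. Combined with concentration, Gordon's inequalities read as follows.

**Theorem 2.5** (Gordon [12]). *Let $U$ be $TV$-bounded and $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.*

1. *All $h\in U$ with $\|h\|_{\mathcal E}=1$ satisfy $|Ah|\ge\sqrt{m-1}-w(U)-t$.*
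2. *With $\varrho=\sup_U\|h\|_{\mathcal E}$, we have $\inf_{|p|=1}\sup_{h\in U}\langle p,Ah\rangle\ge w(U)-\varrho(\sqrt m+t)$.*

## 3 The Resolution of Soft Recovery

In this section, $\phi$ has order $H$ and $\mu_0$ is fixed. For a positive measure $\nu$ on $\mathbb R^d\setminus\{0\}$, write
$$[\nu]=\nu-\|\nu\|_{TV}\,\delta_0 .$$
This perturbation spreads mass from a peak to its surroundings. Let $\tau_i$ move a measure to the torus by $x\mapsto x_i+x$. Let $F_t$ be the set of points at distance more than $t$ from $I_0$.

For $H<2$, consider the cones
$$
\mathcal C(r,t)=\Big\{[\nu]:\ \operatorname{supp}\nu\subseteq\{r\le|x|\le t\},\ \int x\,d\nu=0\Big\}
$$
with the Hilbert norm $\|g\|_*^2=\int_{\mathbb R^d}|\widehat g(\xi)|^2|\xi|^{-d-2H}d\xi$. For a cone $\mathcal K$ in a Hilbert space, let $\omega(\mathcal K)$ be the Gaussian width of its intersection with the unit ball. We define
$$
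W(L)=\omega(\mathcal C(e^{-L},1)),\qquad \kappa(H,d)=\lim_{L\to\infty}\frac{W(L)^2}{L}.
$$
The constant $\lambda(d)$ is defined similarly in Lemma 5.3. Finally, put
$$
\Psi(R)=\frac{\kappa}{H}\log R\quad(H<2),\qquad\Psi(R)=\lambda\log\log R\quad(H=2).
$$

The next two statements are proved in Section 5.

**Proposition 3.1.** *If $H>2$, then $\sup_Rw(T_R)<\infty$. If $H\le2$, the limit defining $\kappa$, respectively $\lambda$, exists in $(0,\infty)$, and the following hold as $R\to\infty$.*

(a) $w(T_R)^2\le(1+o(1))\,s\Psi(R)$.

(b) *For each $\epsilon>0$ and all large $R$, there are sets $U_R$ of measures $[\nu]$ with $\|\nu\|_{TV}\le R$ such that*
$$
w(\tau_iU_R)\ge(1-\epsilon)\sqrt{\Psi(R)},\qquad
\Big\|\sum_iz_i\tau_ig_i\Big\|_{\mathcal E}\le(1+\epsilon)|z|
$$
*for all $z\in\mathbb R^s$, all large $R_i$ and all $g_i\in U_{R_i}$.*

(c) *Let $H<2$ and $R^{-1/H}\le u<u'$, where $u'\to0$ and $u'/u\to\infty$. Then*
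$$
w\big(\{h\in T_R:|h|(F_u)\le u'^{-H}\}\big)^2\le s\Psi(R)-\kappa s\log(u'/u)+o(\log R).
$$

Let $\Lambda_\alpha(\eta)=\sup_{x,\,y\ne0}|\eta(x+y)+\eta(x-y)-2\eta(x)|/|y|^\alpha$. Balls $B(x,t)$ are closed.

**Lemma 3.2.** (a) *If $0<\alpha<H\le2$, then $\mathbb E\Lambda_\alpha(X)^2<\infty$.*

(b) *For all sufficiently small $t$ and all $h\in\mathcal D$,*
$$|h|(F_t)+\max_i|h(B(x_i,t))|\le Ct^{-H}\|h\|_{\mathcal E}.$$

An exact certificate has $\|\eta\|_\infty=|\eta(x_i)|$ for every $i$. The next lemma limits how close a soft certificate can come to this. The peaks have to share a budget of $m$ measurements.

**Lemma 3.3.** *Let $H\le2$, and let $\theta_i>0$ with $\theta=\sum_i\theta_i>1$. Define $R_i$ by $\Psi(R_i)=\theta_im$. Almost surely, for all large $m$, no unit vector $p$ satisfies*
$$
\|\eta_p\|_\infty-|\eta_p(x_i)|\le1/R_i\quad\text{for all }i. \tag{3.1}
$$

*Proof.* Choose $\epsilon$ with $(1-\epsilon)\sqrt\theta>1+\epsilon$. For signs $\sigma_i'$, let
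$$U=\Big\{\sum_i\sigma'_i\sqrt{\theta_i/\theta}\;\tau_ig_i:\ g_i\in U_{R_i}\Big\}.$$
This set has radius at most $1+\epsilon$ and width at least $(1-\epsilon)\sqrt{\theta m}$. Apply Theorem 2.5(2) and Borel–Cantelli. Almost surely, for large $m$, we get $\sup_{h\in U}\langle p,Ah\rangle\ge c\sqrt m$ for all signs and all unit vectors $p$.

Suppose that $p$ satisfies (3.1), and choose $\sigma_i'$ with $\sigma_i'\eta_p(x_i)\ge0$. Every $[\nu]\in U_{R_i}$ satisfies
$$\sigma_i'\int\eta_p\,d\tau_i[\nu]=\int\big(\sigma_i'\eta_p(x_i+x)-|\eta_p(x_i)|\big)\,d\nu(x)\le1.$$
The supremum is then at most $\sqrt s$, a contradiction. $\square$

We can now prove the main result.

**Theorem 3.4.** *Let $\phi$ have order $H$ and fix $\mu_0$. Almost surely, the following holds for every choice of solutions $\mu_m$ of $(\mathcal P)$ with $m$ measurements, as $m\to\infty$. Write*
$$\rho_m=\|\mu_m-\mu_0\|_{\mathcal E},\qquad r_{i,m}=\operatorname{dist}(x_i,\operatorname{supp}\mu_m).$$

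1. *Let $0<H<2$ and $\Delta_m=e^{-m/(\kappa s)}$. For every $i$ and every fixed $\vartheta\in(0,1)$,*
$$
r_{i,m}=\Delta_m^{1+o(1)},\qquad\rho_m=\Delta_m^{H+o(1)},\qquad|\mu_m|(F_{\Delta_m^\vartheta})=\Delta_m^{(1-\vartheta)H+o(1)}.
$$
2. *Let $H=2$. Then $\log\log(1/\rho_m)$ and each $\log\log(1/r_{i,m})$ are asymptotic to $m/(\lambda s)$.*
3. *Let $H>2$. Then $\mu_m=\mu_0$ for all large $m$.*

*Proof.* If $H>2$, the widths $w(T_R)$ are bounded. Apply Theorem 2.5(1) with $t=\sqrt m/2$ and let $R\to\infty$. The claim follows from (2.2) and Borel–Cantelli. Now let $H\le2$.

**Step 1: Upper bounds.** Choose $R$ with $s\Psi(R)=(1-\epsilon)m$. Proposition 3.1(a), Theorem 2.5(1) and (2.2) give $\rho_m<2/R$ with probability at least $1-e^{-cm}$. By Lemma 3.2(b), $\mu_m(B(x_i,t))\neq0$ whenever $Ct^{-H}\rho_m<|c_i|$. Hence $r_{i,m}^H\le C\rho_m$. Almost surely,
$$
\Psi(1/\rho_m)\ge(1-o(1))\frac ms,\qquad\Psi(r_{i,m}^{-H})\ge(1-o(1))\frac ms. \tag{3.2}
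$$

**Step 2: Lower bounds.** If $\eta$ is maximal at $y$, then $\eta(y)-\eta(x)\le2\eta(y)-\eta(x)-\eta(2y-x)$. Therefore
$$
|\eta(y)|=\|\eta\|_\infty\quad\Longrightarrow\quad\|\eta\|_\infty-|\eta(x)|\le\Lambda_\alpha(\eta)|x-y|^\alpha. \tag{3.3}
$$
For $\alpha<H$, the law of large numbers gives, almost surely for large $m$,
$$
\sup_{|p|=1}\Lambda_\alpha(\eta_p)\le\Big(\sum_{j\le m}\Lambda_\alpha(X_j)^2\Big)^{1/2}\le C\sqrt m. \tag{3.4}
$$
The certificate of Lemma 2.3 thus satisfies $\|\eta_p\|_\infty-|\eta_p(x_i)|\le C\sqrt m\,r_{i,m}^\alpha$. For both forms of $\Psi$,
$$
\Psi\big(r^{-\alpha}/(C\sqrt m)\big)\ge(\alpha/H-o(1))\Psi(r^{-H})\quad\text{whenever }\Psi(r^{-H})\ge cm. \tag{3.5}
$$

Suppose that $\Psi(r_{1,m}^{-H})\ge(1+\gamma)m/s$ for some $\gamma\in(0,1)$ and infinitely many $m$. Take $\alpha$ close to $H$. By (3.2) and (3.5), condition (3.1) then holds infinitely often with
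$$\theta_1=\frac{1+\gamma/2}{s},\qquad\theta_i=\frac{1-\gamma/(4s)}{s}\quad(i\ne1).$$
These numbers sum to more than one, contradicting Lemma 3.3. The same applies to each peak. So $\Psi(r_{i,m}^{-H})\sim m/s$. Since $r_{i,m}^H\le C\rho_m$, also $\Psi(1/\rho_m)\sim m/s$. This proves part 2 and the first two claims of part 1.

**Step 3: The spurious mass.** Let $H<2$. The upper bound follows from Lemma 3.2(b). For the lower bound, fix $0<\gamma<\vartheta/2$ and put
$$u=\Delta_m^\vartheta,\qquad u'=\Delta_m^{\vartheta-2\gamma},\qquad R=2\Delta_m^{-(1+\gamma)H}.$$
By Step 2, $\rho_m\ge2/R$ for large $m$. Suppose that $|\mu_m|(F_u)\le\Delta_m^{(1-\vartheta+3\gamma)H}$. Then $(\mu_m-\mu_0)/\rho_m$ is a unit vector in $\ker A$ which lies in the set of Proposition 3.1(c).

That set has squared width at most $(1-\gamma+o(1))m$. By Theorem 2.5(1), this almost surely happens only finitely often. The claim follows for rational $\vartheta$, and then for all $\vartheta$ by monotonicity. $\square$

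We add three comments.

- The amplitudes are recovered too. For $H<2$ and $0<\epsilon<1$, Lemma 3.2(b) gives $\mu_m(B(x_i,\Delta_m^{1-\epsilon}))\to c_i$. The smaller ball $B(x_i,\Delta_m^{1+\epsilon})$ eventually misses the support.
- Small amplitudes and close peaks of opposite sign affect the $o(1)$ terms, but not the rates.
- The measurement model matters. Sufficiently many low-frequency Fourier coefficients recover $\mu_0$ exactly [4]. Gaussian measurements pass the roughness of $\phi$ on to every certificate.

## 4 Applications

### 4.1 $\ell_1$-Minimization on Fine Grids

Let $G_n=(n^{-1}\mathbb Z/\mathbb Z)^d$. Suppose that the $x_i$ are rational, and let $n\to\infty$ through values with $I_0\subseteq G_n$. Let $m(n)$ be the smallest $m$ for which $\mu_0$ is the unique solution of $(\mathcal P)$ among measures on $G_n$.

**Theorem 4.1.** *Let $\phi$ have order $H$. Almost surely, $m(n)\sim\kappa s\log n$ if $H<2$, and $m(n)\sim\lambda s\log\log n$ if $H=2$. If $H>2$, then $m(n)$ is almost surely bounded.*

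*Proof.* The last claim follows from Theorem 3.4. For the others we show that $m(n)\sim s\Psi(n^H)$. Note that success is monotone in $m$.

If $h\in\mathcal D$ is supported on $G_n$, Lemma 3.2(b) with $t=1/(2n)$ gives $\|h\|_{TV}\le Cn^H\|h\|_{\mathcal E}$. Proposition 3.1(a), Theorem 2.5(1) and Borel–Cantelli in $m$ then give $m(n)\le(1+o(1))s\Psi(n^H)$.

Conversely, suppose that $\mu_0$ is a solution for $m=\lfloor(1-\epsilon)s\Psi(n^H)\rfloor$. Lemma 2.3 gives a unit vector $p$ with $|\eta_p(x_i)|=\max_{G_n}|\eta_p|$ for all $i$.

On a segment of length $1/n$, the maximum of $|\eta_p|$ exceeds its value at the endpoint nearest the maximizer by at most $\Lambda_\alpha(\eta_p)n^{-\alpha}$. This follows from the reflection used in (3.3). Moving to the grid one coordinate at a time and using (3.4), we get
$$\|\eta_p\|_\infty-|\eta_p(x_i)|\le C\sqrt m\,n^{-\alpha}.$$
For $\alpha$ close to $H$, (3.5) shows that (3.1) holds with $\theta_i=(1+\epsilon/2)/s$. Lemma 3.3 excludes this for large $n$. $\square$

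### 4.2 The Size of the Constant

For $N$ orthonormal atoms and fixed $s$, the threshold is asymptotic to $2s\log N$ (see [1, 6]). With $N=n^d$, the next result shows that the highly coherent dictionaries above never have a larger leading term. For jumps, it is exactly half as large.

**Proposition 4.2.** *We have $\kappa(H,d)\le2d$ for $0<H<2$, and $\kappa(\frac12,1)=1$.*

*Proof.* Take $\mu_0=\delta_0$. Then $\sup_{T_R}X\le R(\|X\|_\infty-X(0))$. By symmetry, stationarity and (3.3), for $\alpha<H$,
$$
\mathbb P\big(\|X\|_\infty-X(0)\le R^{-1}\big)\ge\tfrac12\,\mathbb E\operatorname{vol}\{x:\|X\|_\infty-|X(x)|\le R^{-1}\}\ge cR^{-d/\alpha}.
$$
Concentration gives $w(T_R)\le1+\sqrt{2\log(R^{d/\alpha}/c)}$. By (5.6) and (5.9) below, $w(T_R)^2\sim(\kappa/H)\log R$. Letting $\alpha\uparrow H$ gives $\kappa\le 2d$. The value $\kappa(\frac12,1)$ is computed in Section 5.3. $\square$

### 4.3 Pulses of Arbitrary Shape

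The last argument used little besides stationarity. It therefore extends to filters with no power law, such as the indicator function of a shape of finite perimeter.

**Theorem 4.3.** *Let $\phi_0\in L^2(\mathbb R^d)$ have norm one, be supported in $[-1,1]^d$ and satisfy (2.1) on $\mathbb R^d$. There is a constant $C$, depending only on $\phi_0$, with the following property.*

*Let $\ell\le1/9$ and $\phi=\ell^{-d/2}\phi_0(\cdot/\ell)$. Suppose that the $x_i$ are at least $9\ell$ apart in the maximum norm. If $0<\epsilon<1$ and*
$$m\ge Cs\log\frac1{\ell\epsilon},$$
*then with probability at least $1-e^{-m/32}$, every $\mu$ with $\|\mu\|_{TV}\le1$ satisfies*
$$
\|\mu-\mu_0\|_{\mathcal E}\le\frac\epsilon s+\frac2{\sqrt m}|A\mu-A\mu_0|.
$$
*On this event, for every solution $\mu_*$ of $(\mathcal P)$ and every $i$ with $|c_i|>\epsilon$, there is $y\in\operatorname{supp}\mu_*$ with $|\langle\varphi_y,\varphi_{x_i}\rangle|\ge1-\epsilon/|c_i|$.*

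*Proof.* Let $N_i(q)$ be the cube of half-side $q\ell$ around $x_i$, and put $R=2s/\epsilon$. Note that $s\le\ell^{-d}$. The function $a_i(x)=\langle\varphi_x,\varphi_{x_i}\rangle$ is supported in $N_i(2)$. It takes values in $[-a_-,1]$, where $a_-\in[0,1)$ depends only on $\phi_0$, since no translate of $\phi_0$ equals $-\phi_0$.

**Step 1: A local certificate.** Let $E_i$ be the set of continuous $f$ with
$$\max_{N_i(2)}\sigma_if\le\sigma_if(x_i)+1/R.$$
Periodize the white noise on $N_i(3)$. This gives a stationary field on a small torus which agrees with $X$ on $N_i(2)$. The probability that this field is within $1/R$ of its maximum at $x_i$ equals the expected fraction of points with that property.

By Kolmogorov's criterion, after rescaling by $\ell$, the field is $\alpha_0/2$-Hölder with a fixed constant with probability at least $\frac12$. Hence $\mathbb P(X\in E_i)\ge cR^{-2d/\alpha_0}$.

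By Borell's inequality, with probability at least $1-e^{-t^2/2}$ there is $u_i\in L^2(N_i(3))$ such that
$$X-\langle u_i,\varphi_\cdot\rangle\in E_i,\qquad\|u_i\|_2\le C\sqrt{\log R}+t.$$
Choose each $u_i$ of minimal norm. The corrections have disjoint supports, contained in the cubes $N_i(4)$. So $f=X-\sum_i\langle u_i,\varphi_\cdot\rangle$ lies in every $E_i$. Dudley's bound and a union bound give
$$
\|f\|_\infty\le M:=\|X\|_\infty+\max_i\|u_i\|_2,\qquad\mathbb EM\le C\sqrt{\log(1/(\ell\epsilon))}.
$$

**Step 2: Equalizing the peaks.** Put $M'=2M/(1-a_-)$ and $t_i=M'-\sigma_if(x_i)\in[0,M'+M]$. Let $f'=f+\sum_i\sigma_it_ia_i$. Then $f'(x_i)=\sigma_iM'$, and on $N_i(2)$,
$$-M'\le-M-a_-(M'+M)\le\sigma_if'\le M'+1/R.$$
Elsewhere $|f'|\le M$. It follows that $\int f'dh\le1$ for $h\in T_R$.

Moreover, $X-f'=\langle u,\varphi_\cdot\rangle$ with $\|u\|_2\le C\sqrt s\,M$. Thus
$$w(T_R)\le1+C\sqrt{s\log(1/(\ell\epsilon))}.$$
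Theorem 2.5(1) with $t=\sqrt m/4$, together with (2.2), proves the error bound.

**Step 3: The support.** Let $\rho=\|\mu_*-\mu_0\|_{\mathcal E}\le\epsilon/s$. For each $j$,
$$|c_j|-\rho\le\Big|\int a_j\,d\mu_*\Big|\le|\mu_*|(N_j(2)).$$
Since $\|\mu_*\|_{TV}\le\sum_j|c_j|$, we get $|\mu_*|(N_i(2))\le|c_i|+(s-1)\rho$. Therefore
$$\max_{\operatorname{supp}\mu_*}|a_i|\ge\frac{|c_i|-\rho}{|c_i|+(s-1)\rho}\ge1-\frac{s\rho}{|c_i|}.\qquad\square$$

## 5 Appendix

It remains to prove Lemma 3.2 and Proposition 3.1, and to compute $\kappa(\frac12,1)$. We scale $\phi$ so that the limit in Definition 2.1 is one. Unless indicated otherwise, constants depend only on $\phi$ and $I_0$.

Fix a smooth $\psi$ with values in $[0,1]$ which equals $1$ on $B(0,1)$ and has compact support in $\{|x|<2\}$. Fix $b_0=e^{-j_0}<1/4$ such that the balls $B(x_i,2b_0)$ are disjoint.

### 5.1 Preliminaries and Proof of Lemma 3.2

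Let $\Sigma_0=\{0\}$ and $\Sigma_l=\{k\in\mathbb Z^d:e^{l-1}\le|k|<e^l\}$ for $l\ge1$. Write $X^{(l)}$ for the part of $X$ with frequencies in $\Sigma_l$, and $\|h\|_{\Sigma_l}$ for the corresponding part of $\|h\|_{\mathcal E}$.

The derivatives of $X^{(l)}$ of order $n$ have standard deviation $O(e^{l(n-H)})$. Cover $B(x,t)$ by $C(1+e^lt)^d$ balls of radius $e^{-l}$, and apply the Sobolev embedding on each. For $q\ge2$, this gives
$$
\Big\|\sup_{B(x,t)}|\nabla^nX^{(l)}|\Big\|_{L^q(\mathbb P)}\le C_{n,q}\,e^{l(n-H)}(1+e^lt)^{d/q}. \tag{5.1}
$$
Lemma 3.2(a) follows by taking $q$ large, because
$$\Lambda_\alpha(X)\le C\sum_l\big(e^{l\alpha}\|X^{(l)}\|_\infty+e^{l(\alpha-2)}\|\nabla^2X^{(l)}\|_\infty\big).$$

Next, let $f$ be smooth with compact support in $\{|x|<2\}$, and let $t\le b_0$. Cauchy–Schwarz gives $\sum_{k\in\Sigma_l}|\widehat h(k)|\le Ce^{l(H+d)}\|h\|_{\Sigma_l}$. By Parseval's identity and the decay of $\widehat f$,
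$$
t^H\Big|\int f\Big(\frac{x-x_i}t\Big)dh(x)\Big|\le C_f\sum_l\|h\|_{\Sigma_l}\min\{te^l,(te^l)^{-1}\}. \tag{5.2}
$$
The right side is at most $C_f\|h\|_{\mathcal E}$. By Young's inequality, so is its $\ell^2$-norm along $t=e^{-j}$.

Put $\chi_i=\psi(2(\cdot-x_i)/t)$ and $\chi=\sum_i\sigma_i\chi_i$. For $h\in\mathcal D$,
$$
|h|(F_t)\le|h|(I_0^c)-\int_{I_0^c}\chi\,dh\le-\int\chi\,dh\le Ct^{-H}\|h\|_{\mathcal E}. \tag{5.3}
$$
Also, $h(B(x_i,t))$ differs from $\int\psi((\cdot-x_i)/t)\,dh$ by at most $|h|(F_t)$. This proves Lemma 3.2(b).

**Lemma 5.1.** *Every $h\in T_R$ can be written as $h=\zeta+\sum_i\sigma_i\tau_i[\nu_i]$, where $\|\zeta\|_{TV}\le C$ and the $\nu_i$ are positive measures on $B(0,b_0)\setminus\{0\}$ with $\tau_i\nu_i\le|h|$. For $f$ as in (5.2) with $f(0)=0$,*
$$
\sum_{j\ge j_0}\Big|e^{-jH}\int f(e^jx)\,d\nu_i(x)\Big|^2\le C_f. \tag{5.4}
$$

*Proof.* Take $t=b_0$ above, and let $\tau_i\nu_i$ be the restriction of $\chi_i(\sigma_ih)^+$ to $I_0^c$. By (5.3),
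$$|\zeta|(I_0^c)=|h|(I_0^c)-\sum_i\|\nu_i\|_{TV}\le C.$$
The function $\psi((\cdot-x_i)/b_0)$ has the same integral against $h$ and $\zeta$, so $|\zeta(\{x_i\})|\le C$ as well. Hence $\|h-\zeta\|_{\mathcal E}\le C$. Applying (5.2) to $h-\zeta$ gives (5.4). $\square$

Taking $f=x\psi$ and $f=|x|^2\psi$ at $j=j_0$ shows that $|\int x\,d\nu_i|$ and $\int|x|^2d\nu_i$ are bounded. If $H>2$, Taylor's formula now gives $\sup_{T_R}X\le C\|X\|_{C^2}$, which is integrable by (5.1). This proves Proposition 3.1 for $H>2$.

### 5.2 Proof of Proposition 3.1 for $H<2$

Let $\mathcal N_b$ be the space of measures on $B(0,b)$ which annihilate affine functions. On these spaces, the peaks decouple as $b\to0$.

**Lemma 5.2.** *For each $\epsilon\in(0,1)$ there is $b=e^{-j_1}\le b_0$ such that all $g_i\in\mathcal N_b$ satisfy*
$$
(1-\epsilon)^2\sum_i\|g_i\|_*^2\le\Big\|\sum_i\tau_ig_i\Big\|_{\mathcal E}^2\le(1+\epsilon)^2\sum_i\|g_i\|_*^2 .
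$$

*Proof.* Fix an integer $n\ge2+d/2$. For $g\in\mathcal N_b$ and smooth $f$, we may subtract from $f$ its affine Taylor polynomial and multiply by $\psi(\cdot/b)$ without changing $\int f\,dg$. By the scaling of the $\dot H^{H+d/2}$-norm,
$$
\Big|\int f\,dg\Big|\le Cb^{2-H}\|g\|_*\max_{2\le q\le n}\sup_{B(0,2b)}|\nabla^qf|. \tag{5.5}
$$
In particular, $|\widehat g(\xi)|\le C_Kb^{2-H}|\xi|^2\|g\|_*$ for $|\xi|\le K$. So any bounded set of frequencies contributes $o(1)\sum\|g_i\|_*^2$ to either squared norm as $b\to0$. Up to an arbitrarily small relative error, we may thus use the weight $S(\xi)=(1-\psi(\xi))|\xi|^{-d-2H}$ in both norms.

The inverse Fourier transform of $S$ is continuous and smooth off the origin. It decays rapidly with all its derivatives. Poisson summation gives, for $h=\sum\tau_ig_i$,
$$
\sum_kS(k)|\widehat h(k)|^2=\sum_i\int S|\widehat g_i|^2+\sum_{i,j}\iint K_{ij}(x-y)\,dg_i(x)\,dg_j(y),
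$$
where the $K_{ij}$ are smooth near zero. Two applications of (5.5) bound the last sum by $Cb^{4-2H}\sum\|g_i\|_*^2$. $\square$

Fix $\epsilon$ and the corresponding $b$.

**Step 1: A lower bound.** By dilation, $\omega(\mathcal C(r,t))=W(\log(t/r))$. Testing $[\nu]\in\mathcal C(r,b)$ against $\psi(2\,\cdot/r)$ gives $\|\nu\|_{TV}\le C_1r^{-H}\|[\nu]\|_*$. Let $U_R$ be the unit ball of $\mathcal C(r,b)$, where $C_1r^{-H}=R$. Lemma 5.2 gives the norm bound in part (b). With Sudakov–Fernique, it also gives
$$w(\tau_iU_R)\ge(1-\epsilon)W(H^{-1}\log R-C_\epsilon).$$
So (b) follows once the limit $\kappa$ is known to exist. Since $\sum\sigma_i\tau_ig_i\in\mathcal D$ for $g_i\in U_R$, we also obtain
$$
w(T_R)\ge\frac{1-\epsilon}{1+\epsilon}\sqrt s\;W(H^{-1}\log R-C_\epsilon). \tag{5.6}
$$
In particular, $W$ is finite.

**Step 2: A Hardy inequality.** Decompose $h\in T_R$ as in Lemma 5.1. Put $\beta_i(t)=\int_{|x|\le t}x\,d\nu_i$ and
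$$
M(t)=t^H\|\zeta\|_{TV}+\sum_i\Big(t^H\int\min\{1,|x|^2/t^2\}\,d\nu_i+t^{H-1}|\beta_i(t)|\Big).
$$
We claim that
$$
\sum_{j\ge j_0}M(e^{-j})^2\le C. \tag{5.7}
$$
Apply (5.4) to a nonnegative bump on an annulus. It shows that the numbers $e^{-lH}\nu_i(e^{-l-1}<|x|\le e^{-l})$ have bounded $\ell^2$-norm. The integral term in $M(e^{-j})$ is bounded by their convolution with $e^{-\min\{H,2-H\}|l|}$. For the last term, apply (5.4) to $f=x\psi$. Replacing the smooth cutoff by a sharp one costs at most $2t^H\nu_i(|x|>t)$. This proves (5.7).

**Step 3: Cutting into blocks.** We suppress the index $i$ for a moment. Let $\pi_t$ be the nonnegative point mass on the sphere $|x|=t$ with first moment $\beta(t)$. Let $\check\pi_t$ be its reflection in the origin. For $r<t$, define
$$
g_{r,t}=\big[\nu|_{r<|x|\le t}+\pi_r+\check\pi_t\big]\in\mathcal C(r,t).
$$
Let $\|h\|_{r,t}$ be the part of $\|h\|_{\mathcal E}$ coming from $1/t<|k|\le1/r$. Then
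$$
\Big\|\sum_i\sigma_i\tau_ig^i_{r,t}\Big\|_{\mathcal E}\le\|h\|_{r,t}+C(M(r)+M(t)). \tag{5.8}
$$

To see this, we use two elementary bounds. The frequencies $|k|>1/t$ contribute at most $Ct^H\|g\|_{TV}$ to the $\mathcal E$-norm of a measure $g$. If $g$ annihilates affine functions, the frequencies $|k|\le1/t$ contribute at most $Ct^{H-2}\int|x|^2d|g|$.

These bounds control $g_{r,t}$ above $1/r$ and below $1/t$. In between, write
$$
[\nu]-g_{r,t}=\big([\nu|_{|x|>t}]-[\check\pi_t]\big)+\big([\nu|_{|x|\le r}]-[\pi_r]\big).
$$
Apply the first bound at scale $t$ to the first bracket and to $\zeta$. Apply the second bound at scale $r$ to the second bracket. This gives (5.8).

Now fix an integer $L\ge1$ and put $N=\lceil\log R/(HL)\rceil$. For an offset $a\in\{0,\dots,L-1\}$, cut at the radii $t_n=be^{-a-nL}$, $0\le n\le N$. Write $g_n=g_{t_n,t_{n-1}}$ and $M_a^2=\sum_nM(t_n)^2$. By (5.7), $\sum_aM_a^2\le C$. The frequency bands in (5.8) are disjoint, so Lemma 5.2 gives
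$$
\Big(\sum_{i,n}\|g_n^i\|_*^2\Big)^{1/2}\le\frac{1+CM_a}{1-\epsilon}.
$$
We also have the exact decomposition
$$
[\nu]=\sum_{n=1}^Ng_n-\sum_{n=1}^N[\pi_{t_n}+\check\pi_{t_n}]+\big[\nu|_{|x|\le t_N}+\check\pi_{t_N}\big]+\big([\nu|_{|x|>t_0}]-[\check\pi_{t_0}]\big).
$$

**Step 4: Bounding the field.** For $t=e^{-j}$, let $P_{i,t}$ be the affine Taylor polynomial of $\sum_{l\le j}X^{(l)}$ at $x_i$. Put
$$Z_i(t)=t^{-H}\sup_{B(x_i,t)}|X-P_{i,t}|.$$
By (5.1) with $q>d/H$, we have $\mathbb EZ_i(t)^2\le C$. We bound the contributions of the four terms to $X(h)$.

- The block $g^i_n$ contributes at most $Y_{i,n}\|g_n^i\|_*$, where $Y_{i,n}$ is the supremum of $\sigma_iX(\tau_ig)$ over the unit ball of $\mathcal C(t_n,t_{n-1})$. Lemma 5.2, Sudakov–Fernique and the variance bound for Gaussian suprema give $\mathbb EY_{i,n}^2\le(1+\epsilon)^2(W(L)^2+1)$.
- The term $[\pi_{t_n}+\check\pi_{t_n}]$ annihilates affine functions. It contributes at most $4M(t_n)Z_i(t_n)$.
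- The third term also annihilates affine functions. It contributes at most $4Rt_N^HZ_i(t_N)\le4Z_i(t_N)$.
- The last term and $\zeta$ contribute at most $C_{\epsilon,L}\|X\|_\infty$.

For each offset, we therefore have
$$
X(h)\le\frac{1+CM_a}{1-\epsilon}\Big(\sum_{i,n}Y_{i,n}^2\Big)^{1/2}+CM_a\Big(\sum_{i,n}Z_i(t_n)^2\Big)^{1/2}+4\sum_iZ_i(t_N)+C_{\epsilon,L}\|X\|_\infty .
$$
On the right, only $M_a$ depends on $h$. Average over $a$, and use Cauchy–Schwarz and $\sum_aM_a^2\le C$. Taking the supremum over $h$ and then the expectation, we obtain
$$
w(T_R)\le\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac C{\sqrt L}\Big)\sqrt{sN(W(L)^2+1)}+C\sqrt{N/L}+C_{\epsilon,L}. \tag{5.9}
$$

**Step 5: The limit.** Let $R\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. Since $W$ is monotone, (5.6) and (5.9) give
$$
\frac sH\limsup_{L\to\infty}\frac{W(L)^2}L\le\limsup_{R\to\infty}\frac{w(T_R)^2}{\log R}\le\frac sH\liminf_{L\to\infty}\frac{W(L)^2}L .
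$$
The middle term is finite, by (5.9) with $L=1$. So $\kappa$ exists and is finite, and (a) holds.

For positivity, fix a unit vector $v$ and let $f_j=e^{jH}[\delta_{e^{-j}v}+\delta_{-e^{-j}v}]$ for $1\le j\le L$. These measures have the same nonzero $*$-norm. The part of that norm at $|\xi|\asymp e^l$ is $O(e^{-\min\{H,2-H\}|j-l|})$. Hence $\|\sum z_jf_j\|_*\le C|z|$. Choose $z_j=L^{-1/2}$ if the Gaussian process is positive at $f_j$, and $z_j=0$ otherwise. This gives $W(L)\ge c\sqrt L$.

**Step 6: Proof of (c).** Suppose in addition that $|h|(F_u)\le u'^{-H}$. Let $r<r'$ be the extreme cuts in $[u,u']$, and remove the cuts between them. At least $\log(u'/u)/L-2$ blocks merge into the single block $g_{r,r'}$. It suffices to show that its contribution is dominated, uniformly in $h$, by a variable of bounded expectation. Then (5.9) holds with $N$ reduced accordingly in its first term, which gives (c).

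We again suppress $i$. Since $g_{r,r'}$ annihilates $P_{r'}$,
$$
X(g_{r,r'})=(X-P_{r'})\big([\nu|_{r<|x|\le r'}+\check\pi_{r'}]\big)+(X-P_r)([\pi_r])+\langle\beta(r),\nabla P_r-\nabla P_{r'}\rangle .
$$
As $\nu(|x|>r)\le r'^{-H}$, the first two terms are at most $C(Z(r')+Z(r))$.

Put $\Theta=\sum t^{2H-2}$, where $t=e^{-j}$ runs through $[r,r']$. For these $t$, we have $|\beta(r)|t^{H-1}\le M(t)+(t/u')^H$. So (5.7) gives $|\beta(r)|^2\Theta\le C$. Independence of the $X^{(l)}$ gives $\mathbb E|\nabla P_r-\nabla P_{r'}|^2\le C\Theta$. This bounds the last term. $\square$

### 5.3 Monotone Cones

On symmetric $d\times d$ matrices, we use the Euclidean norm
$$|Q|^2=4\pi^4\int_{\mathbb S^{d-1}}\langle v,Qv\rangle^2\,dv .$$
It is monotone on positive semidefinite matrices. Let $\mathcal Q(u,v)$ be the cone of nonincreasing positive semidefinite matrix functions on $(0,\infty)$ which are constant on $(0,u)$ and vanish on $(v,\infty)$. We give it the $L^2$-norm and use right-continuous representatives. Put $V(L)=\omega(\mathcal Q(1,e^L))$. Let $\mathcal Q_n$ be the cone of sequences $Q_1\succeq\dots\succeq Q_n\succeq0$, with the $\ell^2$-norm.

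**Lemma 5.3.** *The limits*
$$\lambda(d)=\lim_{L\to\infty}\frac{V(L)^2}L=\lim_{n\to\infty}\frac{\omega(\mathcal Q_n)^2}{\log n}$$
*exist and agree. Moreover, $\frac12=\lambda(1)\le\lambda(d)<\infty$.*

*Proof.* The Gaussian process is $\int\langle Q,dB\rangle=-\int\langle B,dQ\rangle$ for a matrix Brownian motion $B$. Since $\int|dQ|\le C|Q(0+)|$, the width $V(L)$ is finite.

Let $Q$ lie in the unit ball of $\mathcal Q(1,e^T)$, and let $L\ge1$ be an integer. For $0\le a<L$, cut at $v_n=e^{a+(n-1)L}$, where $0\le n\le N=\lceil T/L\rceil+2$. Then $Q=\sum_{n=1}^NQ^n$ with
$$Q^n(v)=\big(Q(\max\{v,v_{n-1}\})-Q(v_n)\big)1_{v<v_n},\qquad Q^n\in\mathcal Q(v_{n-1},v_n).$$
We have $\sum_n\|Q^n\|^2\le1+\sum_nv_{n-1}|Q(v_{n-1})|^2$. By monotonicity, $\sum_{j\in\mathbb Z}e^j|Q(e^j)|^2\le2$. Averaging over integer offsets $a$ as in Step 4 gives
$$V(T)^2\le(1+2/L)\,N\,(V(L)^2+1).$$
So the first limit exists and is finite.

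Viewing sequences as step functions gives $\mathcal Q_n\subseteq\mathcal Q(1,n)$. Conversely, averaging over unit intervals maps the unit ball of $\mathcal Q(\log n,n)$ into that of $\mathcal Q_n$. It changes the process by at most $C(\log n)^{-1/2}\sup_{[0,n]}|B-\bar B|$, where $\bar B$ interpolates $B$ linearly at the integers. This has bounded expectation, so the two limits agree.

For $d=1$, the statistical dimension of $\mathcal Q_n$ is $\frac12\sum_{j\le n}1/j$, and it differs from $\omega(\mathcal Q_n)^2$ by at most one [1]. Hence $\lambda(1)=\frac12$. Restricting to multiples of the identity gives $\lambda(d)\ge\lambda(1)$. $\square$

We can now compute $\kappa(\frac12,1)$. For these parameters, $\|g\|_*$ is a multiple of the $L^2$-norm of the primitive of $g$. Taking the two tail functions of $\nu$ thus identifies $\mathcal C(e^{-L},1)$ with the pairs in $\mathcal Q(e^{-L},1)^2$ that have equal integrals. Hence $W(L)^2\le2(V(L)^2+1)$.

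Conversely, take a pair in the unit ball of $\mathcal Q(e^{-L},\epsilon)^2$. Its integrals can be equalized by adding at most $\sqrt\epsilon\,1_{(0,1)}$ to one component. So
$$(1+\sqrt\epsilon)W(L)\ge\sqrt2\,V(L-\log(1/\epsilon))-C.$$
Therefore $\kappa(\frac12,1)=2\lambda(1)=1$.

### 5.4 Proof of Proposition 3.1 for $H=2$

**Step 1: Reduction to second moments.** For a sequence $Q=(Q_j)_{j\ge1}$ of symmetric matrices, let $\mathcal JQ$ have Fourier coefficients $-2\pi^2\langle k,Q_jk\rangle$ on $\Sigma_j$, and mean zero. Riemann sums give, uniformly in the matrices,
$$
\Big\|\sum_i\tau_i\mathcal JQ^i\Big\|_{\Sigma_j}^2=(1+o(1))\sum_i|Q_j^i|^2\qquad(j\to\infty). \tag{5.10}
$$
The cross terms disappear because $t^d\sum_kF(tk)e^{2\pi \mathrm i\langle k,x\rangle}\to0$ as $t\to0$, for compactly supported Riemann integrable $F$ and $x\ne0$ in $\mathbb T^d$. This follows by shifting $k$ by a coordinate vector.

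Define $j(x)$ by $e^{-j(x)-1}<|x|\le e^{-j(x)}$. Let $\partial_x$ be the functional $f\mapsto\langle x,\nabla f(0)\rangle$, and put
$$r_x=\delta_x-\delta_0-\partial_x-\mathcal J\big((xx^\top1_{j\le j(x)})_j\big).$$
Then $|\widehat{r_x}(k)|\le C\min\{|k|^3|x|^3,|k||x|\}$, so
$$
\|r_x\|_{\Sigma_l}\le C|x|^2e^{-|l-j(x)|}. \tag{5.11}
$$
Use third derivatives on the shells $l\le j(x)$, and first derivatives on the others. Taylor's formula and (5.1) then give $|X(\tau_ir_x)|\le|x|^2Z'_{j(x)}$, where each moment of $Z_j'$ is bounded uniformly in $j$. In particular, $Z'=\sup_jj^{-1/4}Z_j'$ is integrable.

For a positive measure $\nu$ on $B(0,b_0)\setminus\{0\}$, put $\beta=\int x\,d\nu$ and $Q_j=\int_{|x|\le e^{-j}}xx^\top d\nu$. The sequence $Q$ is nonincreasing, and
$$
[\nu]=\partial_\beta+\mathcal JQ+\int r_x\,d\nu(x).
$$
Suppose that $|Q_j|\le Cj^{-1/2}$. Summing over dyadic ranges of $j$ gives $\int j(x)^{1/4}|x|^2d\nu\le C$. The last term therefore contributes at most $CZ'$ to the field. By (5.11), its norm on the shells $l>N$ tends to zero as $N\to\infty$, uniformly in such $\nu$.

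**Step 2: Proof of (a).** Decompose $h\in T_R$ by Lemma 5.1. The vectors $\beta^i$ are bounded. Inequality (5.4) with $f=|x|^2\psi$ gives $\sum_j|Q^i_j|^2\le C$. By monotonicity, $|Q_j^i|\le Cj^{-1/2}$, so Step 1 applies.

The norms of $\zeta$ and $\partial_{\beta^i}$ on the shells $l>N$ also tend to zero uniformly. By (5.10), we can thus fix $N$ such that
$$\sum_i\sum_{j>N}|Q_j^i|^2\le(1+\epsilon)^2 .$$
Put $n=\lceil\log R\rceil$. For $j>n$, we have $|Q_j^i|\le CRe^{-2j}\le Ce^{-j}$.

So $\zeta$, the $\partial_{\beta^i}$, the remainders and the matrices $Q^i_j$ with $j\le N$ or $j>n$ contribute at most $C_\epsilon$ to the width. For the other matrices, take $N$ large enough and use (5.10) and Sudakov–Fernique. We get
$$w(T_R)\le(1+\epsilon)^2\sqrt{s(\omega(\mathcal Q_n)^2+1)}+C_\epsilon .$$
Lemma 5.3 now gives (a).

**Step 3: Proof of (b).** Put $n=\lfloor\frac13\log R\rfloor$ and fix a large $N\ge j_0$. For $Q$ in the unit ball of $\mathcal Q_n$, let $Q'_j=Q_{\max\{j,N\}}$, extended by zero beyond $n$. Then $\|Q'\|\le1$ and $|Q_j'|\le\max\{j,N\}^{-1/2}$.

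By the spectral theorem, $Q'_j-Q'_{j+1}$ is the second moment of an even positive measure on the sphere $|x|=e^{-j}$. Let $\nu$ be the sum of these measures, and let $U_R$ consist of all resulting $[\nu]$. For large $R$,
$$\|\nu\|_{TV}\le Ce^{2n}\le R,\qquad[\nu]=\mathcal JQ'+\int r_x\,d\nu .$$

By (5.11), the remainder has $\mathcal E$-norm $O(N^{-1/2})$. So does the part of $\mathcal JQ'$ on any fixed number of shells. For large $N$, (5.10) therefore gives the norm bound in (b).

The remainder and the first $N$ shells change the width by at most $C_N$. On the other shells $Q'=Q$, so Sudakov–Fernique gives
$$w(\tau_iU_R)\ge(1-\epsilon/2)\,\omega(\mathcal Q_n)-C_N .$$
Since $\log n\sim\log\log R$, Lemma 5.3 completes the proof. $\square$
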